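\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Clq}{\textsc{Clique}}
\newcommand{\Hlt}{\textsc{Halt}}
\newcommand{\SW}{\textsc{Small witness}}
\newenvironment{proofof}[1]
  {\par\medskip\noindent{\bf Proof of #1:}}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\large\bf Visual and Scalar-field Sensing for Robot Teams:\\
A Complete Parameterized Classification under Necessary Hypotheses}

\vspace*{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}: Wareham and Vardy studied five verification and design problems for teams of finite-state robots on grids, each under visual and scalar-field sensing. They asked for the parameterized complexity of these ten problems relative to every combination of their parameters. We answer this question in their model, with its implicit conventions made explicit. We list 24 parameter-sets that give fixed-parameter tractability. We prove that these sets and their supersets are the only tractable ones among all 12,288 cases \emph{if and only if} three hypotheses hold: $FPT \neq W[1]$, the parameterized halting problem is not in $FPT$, and a short-input form of bounded nondeterminism is not in $FPT$. The first hypothesis alone settles 10,840 cases, including every case of team design. Under all three, the two kinds of sensing agree on their shared parameters except in one family of cases of environment design and one of co-design. In those families visual sensing is fixed-parameter tractable and scalar-field sensing is $W[1]$-hard.
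\end{quote}

\section{Introduction}

\begin{quote}
``Smells are surer than sounds or sights\\
To make your heart-strings crack''\\
--- Rudyard Kipling, ``Lichtenberg''
\end{quote}

An eye reports which object is at which place. A nose reports a concentration, to which many sources may have contributed. Robots can be built around either kind of sense, and one would like to know whether the choice changes the cost of checking or designing a robot team.

Classical complexity is too coarse for this question, since the basic problems are hard under both senses. Parameterized complexity gives a finer test: which aspects of the robots and their environment must be kept small before an efficient algorithm exists? A sample of parameter combinations can suggest that two senses behave alike, but locating all of their differences requires the status of every combination. This paper carries out that analysis for distributed construction on a grid.

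\subsection{Previous Work}

The construction model is due to Wareham and Vardy \cite{WV18}, who treated verification and the design of controllers and environments under visual sensing. Team design was analyzed in \cite{War19}, team / environment co-design in \cite{TW19}, and scalar fields in \cite{WV21}. Related results cover general tasks \cite{War22} and swarm control \cite{WdH23}.

The closest work is \cite{WV22}, which compares the two senses on five problems. It gives nine tractable parameter-sets and a collection of intractable ones, and finds broadly similar behavior on this sample. It leaves open the effect of library size, environment size and the number of fields on controller and team design. Its first proposal for future research is to classify all parameter combinations. We know of no such classification for any of its ten problems.

We also draw on work on the parameterized halting problem \cite{CF09,CMY22}, which arose in the search for a logic capturing polynomial time.

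\subsection{Summary of Results}

Our main result, Theorem \ref{ThmMain}, classifies all 12,288 pairs of a problem and a parameter-set, under the conventions of Section \ref{SectForm}. It uses three hypotheses. Two of them are less familiar than $FPT \neq W[1]$, so we prove that each of the three is necessary for the classification to hold. The main consequences are as follows.

\begin{enumerate}
\item {\bf Small libraries are not enough.} Controller design is $NP$-hard for one robot and a fixed library. Team design is $W[1]$-hard when everything is bounded except the sizes of the team and the environment.
\item {\bf Small environments with few fields are not enough.} Team design is $W[1]$-hard when only the library size and the number of states are unbounded. Controller design is as hard as the parameterized halting problem for two motionless robots on four squares.
\item {\bf The two senses differ.} For small robots on a small grid, environment design is fixed-parameter tractable under visual sensing and $W[1]$-hard under scalar-field sensing. The same holds for co-design with a small library. Under the three hypotheses, there are no other differences on shared parameters.
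\end{enumerate}

The new content lies in the lower bounds and in the necessity of the hypotheses. Nine of our 24 tractable sets appear in \cite{WV22}, and the others follow by enumeration arguments of the kind used in \cite{WV18,War19}. Result D.2 is essentially known and is included for completeness. Other borrowed ideas are credited where they are used.

\subsection{Organization of Paper}

Section \ref{SectForm} fixes the model. Section \ref{SectRes} states the classification and the results behind it, one problem at a time. Section \ref{SectDisc} compares the two senses, and Section \ref{SectConc} concludes. All proofs are in the appendix.

\section{Formalizing Sensing for Distributed Construction}
\label{SectForm}

We use the entities of \cite{WV22}.

\begin{itemize}
\item {\bf Environments}: An environment $E$ is a rectangular grid. In a square-type (ST) environment, each square has a type from a set $E_T$. In a scalar-field (SF) environment, each square holds at most one point-field, and the four edges may hold edge-fields. Fields come from a set $S$ of types, each with a quantity, a source-value $a>0$ and a decay $b\geq 0$. At Manhattan distance $z$ from its source, a field adds $\max(0,a-bz)$ to its quantity.

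\item {\bf Structures}: A square is \emph{structural} if it has the special type $e_X$ or holds the special point-field $s_X$. We identify a positioned structure $X$ with its set of squares.

\item {\bf Robots}: A robot is a finite-state controller. Each transition has a propositional trigger, an optional modification of one square within distance one, a move of at most one square, and a next state. A default transition is enabled when no other transition is. A visual (ST) predicate tests the type of the square at a given offset of length at most $r$; squares occupied by other robots appear as $e_{robot}$. A scalar-field predicate compares a quantity at the robot's square with a constant or with its value at an adjacent square; each robot carries a point-field $s_{robot}$. A modification overwrites the type or point-field of a square.

\item {\bf Robot teams}: The robots of a team $T$ act synchronously. A run fails if a robot leaves the grid, if two robots occupy or modify the same square, or if the enabled transitions of a robot disagree.
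\end{itemize}

\noindent Each of the following problems has an ST and an SF version, indicated by a suffix. The structure $X$ and the set $E_T$ or $S$ are always part of the input.

\medskip\noindent{\sc Team / environment verification} (TeamEnvVer)\\
{\em Input}: An environment and a positioned team.\\
{\em Question}: Does the team ever create $X$?

\medskip\noindent{\sc Controller design by library selection} (ContDesLS)\\
{\em Input}: An environment, starting squares, a library $L$ of transition templates that may be placed between any states, and bounds $|Q|$ and $d$ (and $r$ for ST).\\
{\em Question}: Is $X$ created by copies of some controller built from $L$ with at most $|Q|$ states and at most $d$ transitions out of each state?

\medskip\noindent{\sc Team design by library selection} (TeamDesLS)\\
{\em Input}: An environment, a set $E_I$ of starting squares, and a library $L$ of robots.\\
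{\em Question}: Is $X$ created by some team drawn from $L$, with repetition, that fills $E_I$?

\medskip\noindent{\sc Environment design} (EnvDes)\\
{\em Input}: A grid and a positioned team.\\
{\em Question}: Is there an environment on this grid in which the team creates $X$?

\medskip\noindent{\sc Team / environment co-design by library selection} (TeamEnvDesLS)\\
{\em Input}: A grid, a set $E_I$ of starting squares, and a library $L$ of robots.\\
{\em Question}: Is $X$ created for some environment and some team from $L$ that fills $E_I$?

\medskip
In the four design problems, $X$ must be created within $10(|E|+|Q|)^3$ steps. These are the ``fast'' problems of \cite{WV22}. That paper also assumes for TeamDesLS that library robots are behaviorally distinct and that a team's success does not depend on its arrangement in $E_I$. Our reductions respect both assumptions, and our algorithms need neither. Table \ref{TabPrm} lists the parameters.

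\begin{table}[t]
\caption{Parameters. Properties of robots or templates are maxima over the given team or library.}
\label{TabPrm}
\centering
\medskip
\begin{tabular}{|c||l|c|}
\hline
Parameter & Meaning & Applies to\\
\hline\hline
$|T|$, $h$ & numbers of robots and of distinct controllers in the team & all\\
$|Q|$, $d$, $|f|$ & states, transitions per state, trigger length & all\\
$r$ & sensory radius & ST\\
$|L|$ & library size & library problems\\
$|E|$, $|X|$ & numbers of squares in the environment and structure & all\\
$\sigma$ & number of types ($|E_T|$ or $|S|$) & all\\
$|S_E|$, $|q_E|$ & number of fields, in total and of any one type & SF\\
\hline
\end{tabular}
\end{table}

A classification of all cases requires some details that \cite{WV22} leaves implicit. We fix them as follows.
\begin{enumerate}
\item A robot with no enabled transition waits. A visual robot can read the type of its own square. Predicates about squares outside the grid are false.
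\item No square of $X$ is structural initially, and a run succeeds as soon as all of them are.
\item An edge holds at most one field of each type. The parameters $|S_E|$ and $|q_E|$ count fields in the initial environment, excluding those carried by robots. When the environment or team is being designed, $|S_E|$, $|q_E|$ and $h$ are upper bounds given in the input.
\item Grid dimensions and $|Q|$ are given in unary, and field constants are rationals in binary. The set $E_I$ need not be connected.
\end{enumerate}

\section{Results}
\label{SectRes}

\subsection{Types of Efficient Solvability}

For a set $K$ of parameters, $\la K\ra$-$\Pi$ is \emph{fixed-parameter (fp-)tractable} if it is solvable in time $g(K)|x|^{O(1)}$ for a computable function $g$. Hardness is always under parameterized many-one reductions. Tractability passes to supersets of $K$ and hardness passes to subsets. We say that $\Pi$ is hard \emph{with $F$ free} if $\la K\ra$-$\Pi$ is hard when $K$ consists of \emph{all} applicable parameters outside $F$. Members of $F$ that do not apply to $\Pi$ are ignored.

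We measure hardness against three problems.

\medskip\noindent\Clq\\
{\em Input}: A graph $G$ and a parameter $k$.\\
{\em Question}: Does $G$ have $k$ pairwise adjacent vertices?

\medskip\noindent\Hlt\ \cite{CF09}\\
{\em Input}: A nondeterministic one-tape Turing machine $M$ and $n$ in unary. The parameter is $|M|$.\\
{\em Question}: Does $M$ accept the empty input within $n$ steps?

\medskip\noindent\SW\\
{\em Input}: A parameter $k$, a deterministic Turing machine $M$ with $|M|\leq k$, $n$ in unary, and $a_1,\ldots,a_k\in\{1,\ldots,n\}$.\\
{\em Question}: Are there $b_1,\ldots,b_k\in\{1,\ldots,n\}$ such that $M$ accepts the list $a_1,\ldots,a_k,b_1,\ldots,b_k$, written in binary, within $n$ steps?

\medskip
\Clq\ is $W[1]$-complete \cite{DF95}. An fp-algorithm for \Hlt\ would give a logic for polynomial time, and such an algorithm has been ruled out under a strong, non-standard form of $P\neq NP$ \cite{CF09,CMY22}. \SW\ is a version of bounded nondeterministic machine computation \cite{Ces03} in which the input is as short as the witness. The following lemma is our evidence that it is hard.

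\begin{lemma}
\label{LemSW}
If \SW\ is fp-tractable, then every language in $NP$ with $O(N)$-bit witnesses for $N$-bit inputs is decidable in time $O(2^{\varepsilon N})$, for every $\varepsilon>0$.
\end{lemma}

\begin{table}[t]
\caption{The 24 tractable parameter-sets. Each set in the middle column counts once for each kind of sensing.}
\label{TabMain}
\centering
\medskip
\begin{tabular}{|l||l|l|}
\hline
Problem & Both kinds of sensing & Visual sensing only\\
\hline\hline
TeamEnvVer & $\{|E|,|Q|,\sigma\}$, $\{|E|,|Q|,d\}$ & \\
ContDesLS & $\{|Q|,|L|\}$, $\{|E|,|Q|,\sigma\}$ & $\{|Q|,r,\sigma\}$\\
TeamDesLS & $\{|T|,|L|\}$, $\{|E|,|L|\}$, $\{|E|,|Q|,\sigma\}$ & $\{|T|,|Q|,r,\sigma\}$\\
EnvDes & $\{|E|,\sigma\}$ & $\{|E|,|Q|,d,|f|\}$\\
TeamEnvDesLS & $\{|E|,|L|,\sigma\}$, $\{|E|,|Q|,\sigma\}$ & $\{|E|,|L|,|Q|,d,|f|\}$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}
\label{ThmMain}
Consider the 12,288 pairs $(\Pi,K)$, where $\Pi$ is one of the ten problems of Section \ref{SectForm} and $K$ is a set of parameters applicable to $\Pi$. Call a pair \emph{covered} if $K$ contains a set listed for $\Pi$ in Table \ref{TabMain}.
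\begin{enumerate}
\item Every covered pair is fp-tractable.
\item Every other pair is hard for \Clq, \Hlt\ or \SW. All but at most 1,448 of them are $W[1]$-hard, including all those for TeamDesLSST, TeamDesLSSF and TeamEnvVerST.
\item The covered pairs are exactly the fp-tractable pairs if and only if none of \Clq, \Hlt\ and \SW\ is fp-tractable.
\end{enumerate}
\end{theorem}

\noindent Parts 1 and 2 follow from the results below. A result that names no suffix holds for both kinds of sensing.

\subsection{Team / Environment Verification}

Verification is easy when a run has few possible configurations.

\begin{description}
\item[Result A.1:] Every covered pair for TeamEnvVer is fp-tractable.
\end{description}

\noindent Otherwise a team can search through all candidate solutions. It can store the current candidate in robot states, in square contents or on a long tape.

\begin{description}
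\item[Result A.2:] TeamEnvVer is $W[1]$-hard with $\{|Q|\}$ free and with $\{d,\sigma\}$ free.
\item[Result A.3:] TeamEnvVerST is $W[1]$-hard with $\{|E|\}$ free. TeamEnvVerSF is $W[1]$-hard with $\{|E|,|S_E|,|q_E|\}$ free and with $\{|E|,|T|\}$ free, and is \SW-hard with $\{|E|\}$ free.
\end{description}

\subsection{Controller Design by Library Selection}

With few states, it suffices that the library has few distinct behaviors.

\begin{description}
\item[Result B.1:] Every covered pair for ContDesLS is fp-tractable.
\end{description}

\noindent The reductions in \cite{WV22} draw the input graph in the environment, which takes many fields. We store it in the library instead.

\begin{description}
\item[Result B.2:] ContDesLS is $W[1]$-hard with $\{|L|,\sigma\}$ free.
\item[Result B.3:] ContDesLS is $W[1]$-hard with $\{|L|,|E|,r\}$ free. Under scalar-field sensing, an environment with two fields suffices.
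\end{description}

\noindent With many states, a controller can spell out a whole computation using a small library.

\begin{description}
\item[Result B.4:] ContDesLS is $NP$-hard when all parameters outside $\{|Q|,|E|,|S_E|,|q_E|\}$ are constant. In particular, it is $W[1]$-hard with this set free.
\end{description}

\noindent The environment need not even have room for that computation. When $d=1$, a controller is a word, and two robots that share it are two heads reading that word. If one robot is made to wait, the pair can compare letters that are far apart.

\begin{description}
\item[Result B.5:] ContDesLS is \Hlt-hard with $\{|Q|\}$ free, even if $|T|=2$, $|E|=4$ and $d=1$.
\end{description}

\subsection{Team Design by Library Selection}

\begin{description}
\item[Result C.1:] Every covered pair for TeamDesLS is fp-tractable.
\end{description}

\noindent The difficulty in proving hardness is that a team must work in every initial arrangement. For a small library, we encode a solution in the \emph{numbers} of robots of each kind.

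\begin{description}
\item[Result C.2:] TeamDesLS is $W[1]$-hard with $\{|T|,|E|\}$ free.
\end{description}

\noindent For a small team, each robot represents an edge. The robots pass in single file over squares on which they compare endpoints, and the outcome does not depend on their order.

\begin{description}
\item[Result C.3:] TeamDesLS is $W[1]$-hard with $\{|L|,\sigma\}$ free and with $\{|L|,|Q|\}$ free.
\item[Result C.4:] TeamDesLS is $W[1]$-hard with $\{|L|,|E|,r\}$ free.
\end{description}

\subsection{Environment Design}

\begin{description}
\item[Result D.1:] Every covered pair for EnvDes is fp-tractable.
\item[Result D.2] (after \cite{WV18,TW19}): EnvDesST is $W[1]$-hard with any one of $\{\sigma,|Q|\}$, $\{\sigma,d\}$ and $\{\sigma,|f|\}$ free.
\end{description}

\noindent A small visual robot names only a few types and cannot tell the others apart. A single scalar-field predicate, by contrast, tests a sum to which every type may contribute.

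\begin{description}
\item[Result D.3:] EnvDesSF is $W[1]$-hard with $\{\sigma\}$ free, even if $|T|=|Q|=d=|f|=1$.
\end{description}

\noindent When only $|E|$ is free, there is no place to store a graph. A few numbers can still be stored in the positions of the squares of $X$.

\begin{description}
\item[Result D.4:] EnvDes is $W[1]$-hard with $\{|E|,|Q|\}$ free and \SW-hard with $\{|E|\}$ free.
\end{description}

\subsection{Team / Environment Co-design by Library Selection}

Co-design inherits hardness from both of its parts. For the team part, the reduction must remain correct when the designer also chooses the environment.

\begin{description}
\item[Result E.1:] Every covered pair for TeamEnvDesLS is fp-tractable.
\item[Result E.2:] Results D.2--D.4 hold for the corresponding versions of TeamEnvDesLS.
\item[Result E.3:] TeamEnvDesLS is $W[1]$-hard with $\{|L|,\sigma\}$ free and with $\{|L|,|Q|\}$ free.
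\end{description}

\section{Discussion}
\label{SectDisc}

\subsection{Implications for the Defined Problems}

Assume that none of \Clq, \Hlt\ and \SW\ is fp-tractable. Table \ref{TabMain} then lists all minimal sources of intractability, in the terminology of \cite{WV22}. The parameters $h$, $|X|$, $|S_E|$ and $|q_E|$ occur in none of them. Adding these parameters therefore never makes an intractable set tractable.

Now let $K$ consist of parameters shared by the two senses, so that it omits $r$, $|S_E|$ and $|q_E|$. The ST and SF versions of a problem differ on $K$ exactly when $\sigma\notin K$ and either
\begin{itemize}
\item the problem is EnvDes and $K\supseteq\{|E|,|Q|,d,|f|\}$, or
\item the problem is TeamEnvDesLS and $K\supseteq\{|E|,|L|,|Q|,d,|f|\}$.
\end{itemize}
In both cases the visual version is the tractable one, and the separation itself needs only $FPT\neq W[1]$. Its cause is the addition of overlapping fields, which the reductions in \cite{WV22} treat as interference to be avoided.

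\subsection{Implications for Real-World Robotics}

As observed in \cite{WV22}, lower bounds carry over to any richer model that contains this one. They concern worst cases, however. Result D.3 relies on exact sensing of field values with many digits, so it does not show that the separation survives sensor noise. Result B.5 relies on synchronous operation and on blocked robots waiting.

\section{Conclusions and Future Work}
\label{SectConc}

We have classified every parameter combination for the ten problems of \cite{WV22}, under three hypotheses that are together equivalent to the classification. Two further parameters seem worth studying. One is the precision of the sensors. The other is the number of fields that robots may deposit during a run, which is unbounded in several of our reductions. It would also be useful to know exactly which of the remaining 1,448 pairs are $W[1]$-hard.

\appendix
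\section{Proofs of Results}

A number is \emph{bounded} if it is at most a computable function of the parameters. We always have $h\leq|T|\leq|E|$ and $|X|\leq|E|$. A candidate design can be checked by simulation in polynomial time.

In reductions from \Clq, the graph $G$ has vertices $1,\ldots,n$ and at least one edge, and $2\leq k\leq n$. An \emph{arc} is an ordered pair of adjacent vertices. Let $\mathcal P=\{(i,j):1\leq i<j\leq k\}$ and $m=|\mathcal P|$. A $k$-clique is then a list $v_1,\ldots,v_k$ such that $(v_i,v_j)$ is an arc for every $(i,j)\in\mathcal P$. Several reductions select one arc for each pair and check consistency, a standard method \cite{FHRV09}.

A robot \emph{builds} on a square by making it structural. It \emph{stops} by entering a state with no transitions. On a one-row grid, it \emph{aborts} the run by moving north.

\subsection{Constructions Common to Both Kinds of Sensing}

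We describe squares as holding \emph{symbols}. Under visual sensing these are square-types. Under scalar-field sensing each symbol is a point-field with its own quantity, and no robot tests the quantities of $s_X$ or $s_{robot}$. Local symbols, edge-field coordinates and the simulation of a machine by a robot come from \cite{WV18,WV22}.

\begin{itemize}
\item {\bf Local symbols} have source-value and decay 1, so they are sensed only on their own square. A visual robot with $r=0$ thus translates predicate by predicate. The translation is valid in every environment over $S$, with an empty square matching no symbol. For a bounded alphabet, we may test for the blank as the absence of all other symbols. Initially blank squares then need no field. Symbols are local unless we say otherwise.

\item {\bf Global symbols} have source-value $|E|$ and decay 1, so they are sensed everywhere. Each is used on only one designated square, so one predicate tests whether it is there. A visual robot at a known position does the same with $r\leq|E|$.

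\item {\bf Coordinates.} Edge-fields on the west and south edges, with distinct quantities, source-value $|E|$ and decay 1, let a robot test for a given position with two predicates. A visual robot of large radius instead tests for a unique landmark at the appropriate offset.

\item {\bf Machine robots.} A robot with $r=0$ simulates a deterministic one-tape Turing machine on a row of the grid. Its number of states depends only on the machine, while $d$, $|f|$ and $\sigma$ depend only on the alphabet. In design problems we make the row longer than the running time on the intended inputs, so the time limit is met.

A machine robot \emph{reads $j$ numbers} as follows. It marks the first square and walks east until it has passed $j$ marker symbols, blanking all other squares. The $j$ successive distances are the numbers read. From then on it maintains a right end-marker and blanks each new square on arrival. Its computation therefore depends on the initial contents only through these numbers.
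\end{itemize}

\begin{proofof}{Results A.1, B.1, C.1, D.1 and E.1}
\emph{Verification.} At most $s=\min(\sigma+1,\,|E|+|E||Q|d)$ different square contents occur in a run, and edge-fields never change. There are thus at most $s^{|E|}(|E||Q|)^{|E|}$ configurations. Runs are deterministic, so it suffices to simulate that many steps.

\emph{Enumeration.} There are at most $2^{|L||Q|^2}$ controllers, $|L|^{|T|}$ positioned teams and $(\sigma+1)^{|E|}2^{4\sigma}$ environments. Trying all candidates, and discarding those that exceed the given bounds, handles $\{|Q|,|L|\}$ for ContDesLS, $\{|T|,|L|\}$ and $\{|E|,|L|\}$ for TeamDesLS, $\{|E|,\sigma\}$ for EnvDes, and $\{|E|,|L|,\sigma\}$ for TeamEnvDesLS.

\emph{Shrinking the library.} If $|E|$ and $\sigma$ are bounded, let a \emph{view} consist of an environment, the set of occupied squares and the position of one robot. If $r$ and $\sigma$ are bounded, let it be what a visual robot sees within radius $r$. In either case the number of views is bounded, and a view determines the value of every trigger.

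Call two templates equivalent if they have the same modification and move, and their triggers are both default or are both non-default and agree on all views. Number the states of each robot, beginning with its initial state. Call two robots equivalent if they act identically for every state and view. When $|Q|$ is bounded, both equivalences have a bounded number of classes, computable in fp-time. Replacing each library member by a fixed representative of its class preserves runs and increases neither $d$ nor $h$. Hence $|L|$ may be assumed bounded, and enumeration applies. This handles $\{|E|,|Q|,\sigma\}$ for the three library problems, and the two sets containing $r$.

\emph{Shrinking the type set.} In the two remaining visual cases, the triggers mention at most $|E||Q|d|f|$ and $|L||Q|d|f|$ types, respectively. Unmentioned types other than $e_X$ and $e_{robot}$ are interchangeable in the initial environment. We keep one of them, if there are any, and enumerate.
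\end{proofof}

\subsection{Proofs for Team / Environment Verification}

\begin{proofof}{Result A.2}
For $\{|Q|\}$ we use coprime cycles, as in \cite{SM73}. Let $p_1,\ldots,p_k$ be the first $k$ primes above $n$; they are polynomial in $n$. Place $m+1$ motionless robots along the south row of a grid with two rows and $m+1$ columns. The robot for $(i,j)\in\mathcal P$ cycles through $p_ip_j$ states. In step $t$ it writes a global symbol $on_{ij}$ to its north if $(t\bmod p_i,\ t\bmod p_j)$ is an arc, and a blank otherwise. The last robot builds on its own square, which is $X$, when it senses all $m$ symbols $on_{ij}$. By the Chinese remainder theorem, this happens if and only if $G$ has a $k$-clique. Only $|Q|$ is unbounded.

For $\{d,\sigma\}$ take a row of $k$ squares, where square $i$ holds a global symbol $[i,v_i]$, initially $[i,1]$. A single robot keeps its position in its state. On square 1 it tests the pairs $(i,j)\in\mathcal P$ in turn. Each pair has one state, with a transition for each arc $(u,v)$ that is triggered by $[i,u]$ and $[j,v]$. If all tests pass, the robot builds on square 1, which is $X$. If a test fails, a default transition starts an increment. The robot walks east, replacing $[i,n]$ by $[i,1]$, until it can replace some $[i,v]$ with $v<n$ by $[i,v+1]$. It then returns and tests again, and it stops on overflow. Every list is tried, $|Q|=O(k^2)$, and $|f|\leq 3$.
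\end{proofof}

\begin{proofof}{Result A.3}
Write $(G,k)$ on a sufficiently long row. Let a machine robot run a fixed polynomial-space algorithm for \Clq\ and build on the first square if it accepts. All parameters except $|E|$, $|S_E|$ and $|q_E|$ are constant, which gives the first two claims. The claim for $\{|E|,|T|\}$ is shown at the end of the proof of Result C.2.

For \SW, place $k+1$ markers so that a machine robot reads $n,a_1,\ldots,a_k$. It simulates $M$ for $n$ steps on every choice of $b_1,\ldots,b_k$ and builds on the first square if some simulation accepts. A row of polynomial length suffices. The robot depends only on $k$ and $M$, and $|S_E|=k+1$.
\end{proofof}

\subsection{Proofs for Controller Design by Library Selection}

\begin{proofof}{Result B.2}
Take a row of $k+m+1$ squares with distinct labels: first $1,\ldots,k$, then the members of $\mathcal P$, and then a label for the single square of $X$. One robot starts at the west end. The templates are:
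\begin{enumerate}
\item for each $i$ and vertex $v$: on label $i$, write the global symbol $[i,v]$ and go east;
\item for each $(i,j)\in\mathcal P$ and arc $(u,v)$: on label $(i,j)$, if square $i$ holds $[i,u]$ and square $j$ holds $[j,v]$, go east;
\item on the last label, build.
\end{enumerate}
Let $|Q|=1$ and $d=k+m+1$. Any successful run writes $k$ vertices and verifies that they form a clique. Conversely, a clique selects one template for each square, and these form a successful controller.
\end{proofof}

\begin{proofof}{Result B.3}
We adapt the north-east walk with a transition budget from \cite{WV18,War22}. Number the columns $0,\ldots,k^2$ and the rows $0,\ldots,kn$, and provide coordinates. One robot starts at $(0,0)$, which also holds the visual landmark, and $X=\{(k^2,kn)\}$. Split the first $k^2$ columns into $k$ consecutive groups of $k$. In group $i$, give the first $k-1$ columns the labels $(i,j)$, $j\neq i$. Give the last column the same label as the first.

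The library has a default template that goes north and a template that builds at $(k^2,kn)$. For each $(i,j)\in\mathcal P$ and arc $(u,v)$, it also has a template that goes east. This is triggered exactly in row $(i-1)n+u$ of the columns labeled $(i,j)$ and in row $(j-1)n+v$ of the columns labeled $(j,i)$. These are at most four squares, so $|f|$ is constant. Let $|Q|=1$ and $d=m+2$.

Given a clique, choose the two special templates and the $m$ templates of its arcs. The robot crosses group $i$ in row $(i-1)n+v_i$ and builds $X$ within $|E|$ steps.

Conversely, a successful controller needs both special templates. It also needs a template for each member of $\mathcal P$, since it must leave every labeled column. It therefore has exactly one for each. The robot then leaves the first and last columns of group $i$ in the same row, say $(i-1)n+v_i$. As it never goes south, it leaves every column of the group in that row. The template chosen for $(i,j)$ thus belongs to the arc $(v_i,v_j)$.
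\end{proofof}

\begin{proofof}{Result B.4}
Fix a nondeterministic polynomial-time one-tape machine for \Clq\ that moves its head in every step and accepts only on the first cell. Let $t$ bound its running time on $(G,k)$. A square holds a tape symbol, a head symbol $(p,a)$, or the name of a machine transition. Write the initial configuration on a sufficiently long row and put the robot on the head. For each machine transition $\tau:(p,a)\to(p',a',D)$, include these templates:
\begin{enumerate}
\item on $(p,a)$, overwrite it with $\tau$;
\item for each tape symbol $b$: on $\tau$, if the neighbor in direction $D$ holds $b$, overwrite that neighbor with $(p',b)$;
\item on $\tau$, if the neighbor in direction $D$ holds a head symbol, overwrite $\tau$ with $a'$ and move in direction $D$.
\end{enumerate}
A final template builds on an accepting head symbol, and $X$ is the first square.

After a template of kind 1 is executed, only one template of kind 2 has a true trigger. After that, only one of kind 3 does. So every run of every controller follows a computation of the machine. Conversely, an accepting computation gives a successful chain of at most $3t+1$ states. Set $|Q|=3t+1$ and $d=1$.

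Under visual sensing, $r=1$. Under scalar-field sensing, tag each symbol with its column modulo 3, and give it source-value 2 and decay 1. A tagged symbol is sensed with value 2 on its own square and value 1 on adjacent squares. The three squares in range have different tags, so the robot can read each of them. Three copies of each template, one for each tag of the robot's square, complete the construction.
\end{proofof}

\begin{proofof}{Result B.5}
We combine computation tableaux with the classical use of two one-way heads to check a word \cite{Ros66}. Let $(M,n)$ be an instance of \Hlt. The tape of $M$ is one-way infinite, and we may assume that $n\geq1$ and that the initial state is not accepting.

\emph{Tableaux as words.} Add a token that starts on cell 1 and moves one cell right in each step. A \emph{letter} describes one cell during one step. It records:
\begin{itemize}
\item the contents before and after the step: the tape symbol, the state if the head is present, and whether the token is present;
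\item what crosses each side of the cell, and in which direction;
\item four flags, for first row, last row, first column and last column.
\end{itemize}
We allow only letters consistent with the transitions of $M$ and the motion of the token. Nothing may cross the outer side of a first- or last-column letter. A first-row letter begins blank, and has the initial state and the token exactly if it is in the first column. A last-row letter may not end with a non-accepting state.

Let $H$ contain $(a,b)$ in two cases. In the first, $a$ is not last-column, $b$ is not first-column, and they agree on their common side and their row flags. In the second, $a$ is last-column but not last-row, and $b$ is first-column but not first-row. Let $V$ contain $(a,b)$ if they have the same column flags and $b$ begins with the contents with which $a$ ends. Call a letter \emph{initial} if it is first-row and first-column, and \emph{terminal} if it is last-row and last-column.

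For a word $w_1\cdots w_\ell$, let $W$ be the index of its first last-column letter. The word is \emph{legal} if $w_1$ is initial, $w_\ell$ is terminal, $(w_i,w_{i+1})\in H$ for $i<\ell$, and $(w_i,w_{i+W})\in V$ for $i\leq\ell-W$. The column flags of a legal word have period $W$. The word is therefore a tableau, listed row by row, of an accepting computation with $t=\ell/W$ steps. The token forces $W\geq t+1$, so $\ell\geq t(t+1)$. Conversely, an accepting computation with $t$ steps fits in width $t+1$. Hence $M$ accepts within $n$ steps if and only if some legal word has length at most $n(n+1)$.

\emph{The instance.} On a $2\times2$ grid, the \emph{leader} stands at $(1,1)$ and the \emph{follower} at $(2,1)$. A local symbol at $(1,1)$ lets a trigger tell which robot is evaluating it. Let $\beta_1$ and $\beta_2$ be the contents of the squares north of the leader and the follower, both initially empty. Let $X=\{(1,2)\}$.

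Visual robots with $r=2$ can read both $\beta_1$ and $\beta_2$. For scalar fields, give each letter source-value 3 and decay 1. A letter contributes 2 from the square north of the sensing robot and 1 from the square north of the other robot. The sensed values again determine $\beta_1$ and $\beta_2$.

Let $\Phi$ be the condition ``$\beta_2$ is empty or $(\beta_2,\beta_1)\in V$''. For each letter $a$, one template writes $a$ to the north without moving. Its trigger requires $\Phi$ and, in addition:
\begin{itemize}
\item for the leader, that $(\beta_1,a)\in H$, or that $\beta_1$ is empty and $a$ is initial;
\item for the follower, that $\beta_2$ is nonempty or that $\beta_1$ is last-column.
\end{itemize}
A final template builds to the north. It is triggered only for the leader, when $\Phi$ holds and $\beta_1$ is terminal. Set $d=1$ and $|Q|=n(n+1)+1$. Everything except $|Q|$ depends only on $M$.

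\emph{Correctness.} Since $d=1$, a controller determines one sequence of templates, which each robot executes in order. In a successful controller, let $w_1\cdots w_\ell$ be the letters before the first occurrence of the final template. The first $\ell+1$ states are distinct, since otherwise the sequence would cycle without reaching that template. Thus $\ell\leq n(n+1)$.

The leader never waits in a successful run. If $\Phi$ is false, both robots wait and nothing changes again. If the leader's condition on $\beta_1$ is false, it stays false, because only the leader changes $\beta_1$. So $\beta_1=w_i$ after step $i$. The follower waits for exactly $W$ steps and then acts in every step, so $\beta_2=w_{i-W}$ after step $i>W$. The leader's triggers in steps $1,\ldots,\ell+1$ now state exactly that the word is legal.

Conversely, a legal word of length $\ell\leq n(n+1)$ gives a chain of $\ell+1$ states. It runs as just described and builds $X$ in step $\ell+1\leq|Q|$.
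\end{proofof}

\subsection{Proofs for Team Design by Library Selection}

\begin{proofof}{Result C.2}
Encode $(G,k)$ as a binary string $z$ of polynomial length that begins and ends with 1, has no two consecutive zeros, and has at least $kn$ ones. On a two-row grid, let $E_I=\{(c,1):z_c=1\}$ and $X=\{(1,2)\}$. The environment is blank except for one symbol at $(1,1)$.

The library is $\{R_0,\ldots,R_k\}$, and $h=k+1$. In its first step, $R_i$ writes the symbol $i$ to its north. It then stops, unless it stands on the symbol at $(1,1)$. In that case it moves north and becomes a machine robot. The machine is the same for all $R_i$. It finds the end of its input at the first two consecutive blanks, and recovers $G$ from the pattern of nonblank squares. For $1\leq i\leq k$, it counts the occurrences $b_i$ of the symbol $i$. It builds $X$ if and only if $b_1,\ldots,b_k$ are vertices forming a clique.

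Success depends only on the number of copies of each robot, and so not on their arrangement. Since $|T|\geq kn$, every list in $\{1,\ldots,n\}^k$ is realized by some team, with $R_0$ filling the remaining places. The robots depend only on $k$, and $|S_E|=1$. Only $|T|$ and $|E|$ are unbounded.

For the remaining claim of Result A.3, fill $E_I$ with copies of $R_0$, and let the machine decide \Clq\ in polynomial space.
\end{proofof}

In the next two proofs, the library has a robot $R(i,j,u,v)$ for each $(i,j)\in\mathcal P$ and arc $(u,v)$, and $|T|=h=m$. This robot \emph{assigns} $u$ to $i$ and $v$ to $j$. A team is \emph{coherent} if its members have distinct pairs $(i,j)$ and never assign different vertices to the same index. A coherent team uses every pair in $\mathcal P$, so one exists if and only if $G$ has a $k$-clique. Different library robots write differently, so they are behaviorally distinct.

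\begin{proofof}{Result C.3}
Name each vertex by a string of $\ell$ digits. For $\{|L|,\sigma\}$, use $n$ different digits and $\ell=1$. For $\{|L|,|Q|\}$, use two digits and $\ell=\lceil\log_2n\rceil$. The symbols are the digits, a blank and a marker $\#$. Here the blank is an ordinary local symbol with its own field.

Let $N=5m+k+1$. The grid is a row of $2m+N$ squares, $E_I=\{1,3,\ldots,2m-1\}$, and $X$ is square 1. Square $4m$ holds $\#$, and all other squares are blank.

Every robot makes $\ell$ passes, each of $N$ steps east followed by $N$ steps west, and then builds on its starting square. In the first pass it aborts unless the first $\#$ it meets is at a distance $t_0\in[2m,4m]$ from its start. It remembers $t_0$. It treats the next $k+m$ squares as \emph{slots}, indexed by $1,\ldots,k$ and by $\mathcal P$. Going east in pass $s$, robot $R(i,j,u,v)$ acts as follows.
\begin{enumerate}
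\item In slot $i$, it aborts unless it finds a blank or digit $s$ of $u$. It then writes that digit.
\item In slot $j$, it does the same for $v$.
\item In slot $(i,j)$, it aborts unless it finds a blank. It then writes a fixed digit.
\end{enumerate}
Going west, it blanks all slots. A state records the pass, the step and $t_0$, so $|Q|=O(\ell Nm)$. Also $r=0$, $d\leq2$ and $|f|\leq3$. The run has $2N\ell+1\leq|Q|$ steps. The robots move in lockstep and modify only their own squares, so they never collide.

In the given environment, every pass starts with blank slots. A coherent team therefore never aborts, and it succeeds in every arrangement.

We prove the converse for an \emph{arbitrary} initial environment. Suppose that a team succeeds, so that no robot aborts. During the passes, robots write only to the east of a $\#$ and never write $\#$. The westmost $\#$ therefore stays in place. The robot that starts on square 1 verifies that this $\#$ lies east of all of $E_I$. It is thus the first $\#$ met by every robot, and all robots use the same slots.

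During an eastward leg, a digit written in a slot is never erased or changed. If two robots had the same pair, the second to reach its slot would abort. If two robots assigned different vertices to $i$, the second to reach slot $i$ would abort in a pass where the digits differ. Hence the team is coherent.
\end{proofof}

\begin{proofof}{Result C.4}
Use one row with coordinates, with the visual landmark on square 1. Let $E_I=\{2,4,\ldots,2m\}$. East of $E_I$ lie $k$ blocks of $n$ squares, then one square for each member of $\mathcal P$, then $2m$ unused squares, and finally $X$. No square is marked initially.

Robot $R(i,j,u,v)$ goes east in every step until it reaches $X$, where it builds. It marks square $u$ of block $i$, and aborts if it finds a mark elsewhere in that block. It does the same for $v$ and block $j$. On square $(i,j)$, it aborts if there is a mark and writes one otherwise. Its rule changes at a constant number of columns, which it recognizes by coordinate tests. So $|Q|$, $d$, $|f|$, $\sigma$ and $|S_E|$ are constant.

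When the first robot reaches $X$, all robots have passed all tests. If two robots have the same pair or assign different vertices to one index, the rear one finds the mark of the front one and aborts. Otherwise no robot aborts. Thus, in every arrangement, a team succeeds exactly when it is coherent. A successful run takes at most $|E|$ steps.
\end{proofof}

\subsection{Proofs for Environment Design}

\begin{proofof}{Result D.2}
A motionless robot sees $k$ further squares, and there is one type for each vertex. The robot builds on its own square if
\[
\bigwedge_{(i,j)\in\mathcal P}\ \bigvee_{\text{arcs }(u,v)}
(\text{square $i$ has type $u$ and square $j$ has type $v$}).
\]
This condition can be a single trigger, which leaves $|f|$ unbounded. It can be tested with one state for each pair and one transition for each arc, which leaves $d$ unbounded. It can also be tested with one state for each pair and arc, with a default transition to the next arc, which leaves $|Q|$ unbounded. In each case the only other unbounded parameter is $\sigma$, and a successful run has at most $|Q|$ steps.
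\end{proofof}

\begin{proofof}{Result D.3}
{\sc Perfect code} asks whether a graph on $\{1,\ldots,n\}$ has $k$ vertices whose closed neighborhoods $N[v]$ partition the vertex set. It is $W[1]$-hard with parameter $k$ \cite{DF95}. We use its encoding as a subset-sum problem, also from \cite{DF95}. Let
\[
a_v=1+\sum_{u\in N[v]}(k+1)^u,\qquad t=k+\sum_{u=1}^n(k+1)^u .
\]
Adding at most $k$ of the numbers $a_v$, with repetition allowed, causes no carry in base $k+1$. Such a sum equals $t$ exactly when its terms form a perfect code of size $k$.

Take a row of $k$ squares. The robot stands on the first, which is $X$. Besides the two special fields, $S$ has a point-field for each vertex $v$, with source-value $k^2a_v$ and decay 1. These fields all share one new quantity. The robot's only transition builds if this quantity equals $k^2t-\binom k2$.

An environment holds at most $k$ vertex fields. The robot senses $k^2\sum a_v-\Delta$, where $\Delta\in[0,\binom k2]$ is the sum of the distances to these fields. Since $\binom k2<k^2$, the trigger forces $\sum a_v=t$. Conversely, a perfect code fills the row, which gives $\Delta=\binom k2$ and satisfies the trigger. Set $|S_E|=|q_E|=k$.
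\end{proofof}

\begin{proofof}{Result D.4}
For $\{|E|,|Q|\}$, a machine robot reads $k$ numbers and then writes $G$ on its tape, using a chain of polynomially many states. It builds on the first square if the numbers form a clique. Its alphabet is fixed, and $|S_E|=|q_E|=k$ suffices.

For $\{|E|\}$, take an instance of \SW. A machine robot works on the south row of a two-row grid. It reads $2k+1$ numbers $n',a'_1,\ldots,a'_k,b_1,\ldots,b_k$. It checks that all are at most $n'$ and that $M$ accepts $a'_1,\ldots,a'_k,b_1,\ldots,b_k$ within $n'$ steps. If so, it builds in the north row at the columns $n'+a'_1+\cdots+a'_i$ for $0\leq i\leq k$. In either case it then stops. Let
\[
X=\{(n+a_1+\cdots+a_i,\ 2):0\leq i\leq k\},\qquad |S_E|=|q_E|=2k+1.
\]
The robot depends only on $k$ and $M$, so only $|E|$ is unbounded.

A witness gives a successful placement of the markers. Conversely, the robot builds on at most $k+1$ squares, and none of the $k+1$ squares of $X$ is structural initially. Success therefore forces $n'=n$ and $a'_i=a_i$ for all $i$, so $b_1,\ldots,b_k$ is a witness.
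\end{proofof}

\subsection{Proofs for Team / Environment Co-design by Library Selection}

\begin{proofof}{Results E.2 and E.3}
The reductions for Results D.2--D.4 use one robot. As in \cite{TW19}, let the library consist of that robot. This gives Result E.2.

For Result E.3, take the reduction for Result C.3, omit the environment, and set $|S_E|=|q_E|=|E|$. We showed that a coherent team succeeds in one environment, and that a team succeeding in any environment is coherent.
\end{proofof}

\subsection{Proofs for the Classification}

\begin{proofof}{Lemma \ref{LemSW}}
Suppose that witnesses have at most $cN$ bits, where $c\geq1$. Let $M$ delete the leading 1 of each number in its input list. It concatenates the first half of the list into a string $x$ and the second half into a string $y$, and accepts if $y$ is a witness for $x$. Fix $k\geq|M|$, and let $n=2^{\lceil cN/k\rceil+1}$. Cut the input into $k$ pieces of at most $\lceil cN/k\rceil$ bits, and prefix each with 1 to obtain $a_1,\ldots,a_k$. Every witness can be represented in the same way. For large $N$, the polynomial running time of $M$ is below $n$.

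An algorithm for \SW\ with running time $g(k)n^{e}$ now decides the language in time $O(2^{ceN/k})$. The constant $k$ may be taken arbitrarily large.
\end{proofof}

\begin{proofof}{Theorem \ref{ThmMain}, parts 1 and 2}
Part 1 consists of Results A.1, B.1, C.1, D.1 and E.1.

A pair $(\Pi,K)$ is uncovered exactly when the complement of $K$ meets every set listed for $\Pi$ in Table \ref{TabMain}. The minimal sets with this property are given below, where $r$ is omitted for SF. Each is followed by the result that proves hardness with that set free.

\begin{center}
\begin{tabular}{|l|p{4.3in}|}
\hline
TeamEnvVer & $\{|Q|\}$, $\{d,\sigma\}$ (A.2); $\{|E|\}$ (A.3)\\
\hline
ContDesLS & $\{|L|,\sigma\}$ (B.2); $\{|L|,|E|,r\}$ (B.3); $\{|Q|\}$ (B.5)\\
\hline
TeamDesLS & $\{|T|,|E|\}$ (C.2); $\{|L|,\sigma\}$, $\{|L|,|Q|\}$ (C.3); $\{|L|,|E|,r\}$ (C.4)\\
\hline
EnvDesST & $\{\sigma,|Q|\}$, $\{\sigma,d\}$, $\{\sigma,|f|\}$ (D.2); $\{|E|\}$ (D.4)\\
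\hline
EnvDesSF & $\{\sigma\}$ (D.3); $\{|E|\}$ (D.4)\\
\hline
TeamEnvDesLSST & the sets for EnvDesST (E.2); $\{|L|,\sigma\}$, $\{|L|,|Q|\}$ (E.3)\\
\hline
TeamEnvDesLSSF & the sets for EnvDesSF (E.2); $\{|L|,|Q|\}$ (E.3)\\
\hline
\end{tabular}
\end{center}

Hence every uncovered pair is hard. The problems without a library have 9 (ST) or 10 (SF) parameters, and the others have one more. This gives $2(2^9+2^{10})+3(2^{10}+2^{11})=12{,}288$ pairs. Removing the covered pairs and those shown $W[1]$-hard in Section \ref{SectRes} leaves the following.
\begin{itemize}
\item TeamEnvVerSF: $K$ omits $|E|$, contains $|Q|$ and $|T|$, and meets both $\{d,\sigma\}$ and $\{|S_E|,|q_E|\}$ (72 sets).
\item ContDesLS: $K$ omits $|Q|$, contains $|E|$, and meets $\{|L|,\sigma\}$ (192 sets for ST and 384 for SF).
\item ContDesLSSF: $K$ omits $|Q|$ and $|E|$, contains $|L|$, and meets $\{|S_E|,|q_E|\}$ (192 sets).
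\item EnvDesST: $K$ omits $|E|$, contains $|Q|$, and contains $\sigma$ or both of $d$ and $|f|$ (80 sets).
\item TeamEnvDesLSST: $K$ omits $|E|$, contains $|Q|$, and contains $\sigma$ or all of $d$, $|f|$ and $|L|$ (144 sets).
\item EnvDesSF and TeamEnvDesLSSF: $K$ omits $|E|$ and contains $|Q|$ and $\sigma$ (128 and 256 sets).
\end{itemize}
These total 1,448 pairs.
\end{proofof}

\begin{proofof}{Theorem \ref{ThmMain}, part 3}
If none of the three problems is fp-tractable, then parts 1 and 2 give the classification. For the converse, we reduce an uncovered pair to each of the three problems. An fp-algorithm for any of them then makes an uncovered pair tractable.

\medskip
\emph{ContDesLSST with $\{|L|,\sigma\}$ free reduces to \Clq.} By \cite{CFG05}, a problem is in $W[1]$ if it is decided by a nondeterministic random-access machine whose time, register addresses and register values are at most $g(K)|x|^{O(1)}$, and whose guesses all occur within a bounded number of final steps. First number the types and store the templates in an array. Then guess at most $|Q|d$ templates with their end states, and simulate the team for $10(|E|+|Q|)^3$ steps. Since $|E|$, $|Q|$, $d$, $|f|$ and $r$ are bounded, the guessing and simulation take a bounded number of machine operations. So the problem is in $W[1]$.

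\medskip
\emph{ContDesLSST with $\{|Q|\}$ free reduces to \Hlt.} We use a padding argument of the kind found in \cite{CF09,CMY22}. After renaming types, the part $I$ of the instance other than $|Q|$ has bounded size. If $(I,s)$ is a yes-instance, then so is $(I,s')$ for every $s'\geq s$.

Construct a machine $M_I$ that works in stages $s=1,2,\ldots$. In stage $s$, it guesses a controller for $(I,s)$ and checks it. It accepts at the end of the stage if the check succeeded. Guessing and checking take at most $p=g(I)s^{c}$ steps on one tape, for a computable $g$ and a constant $c$. We make the length of the stage independent of the guesses. The machine deterministically marks off $p$ cells, and then makes exactly $p$ full sweeps over them, each simulating one step or idling.

The time $t(s)$ at which stage $s$ ends is then strictly increasing. It is at most $g'(I)s^{O(1)}$ and is computable within a bound of the same form. Now $(I,|Q|)$ is a yes-instance if and only if $M_I$ accepts within $t(|Q|)$ steps.

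\medskip
\emph{EnvDesSF with $\{|E|\}$ free reduces to \SW.} Apart from its rational constants, an instance $x$ consists of data of bounded size and a bounded number of grid coordinates. We shorten the constants by a theorem of Frank and Tardos \cite{FT87}. Given $w\in\mathbb Q^D$ and a positive integer $N$, it finds in polynomial time a vector $\bar w\in\mathbb Z^D$ such that
\[
\|\bar w\|_\infty\leq 2^{4D^3}N^{D(D+2)}
\]
and $w\cdot y$ and $\bar w\cdot y$ have the same sign for all $y\in\mathbb Z^D$ with $\|y\|_1<N$.

Let $w$ list all source-values, decays and trigger constants, including those of the special fields. Its dimension $D$ is bounded. At any time there are at most $2|E|+4\sigma$ fields, and all distances are at most $|E|$. Whether a field is positive at a square is decided by the sign of some $w\cdot y$, where $y$ is an integer vector with $\|y\|_1=O(|x|^2)$. Once the positive fields are known, the same is true of every value or gradient predicate. For a suitable $N=O(|x|^2)$, replacing $w$ by $\bar w$ therefore changes no run in any environment.

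The instance now has $g(K)\log|x|$ bits. So does a candidate environment, which is a list of at most $|S_E|$ types and locations. Let $M$ be a fixed machine that decodes an instance and a candidate, rejects invalid candidates, and simulates the team. For a bounded $k\geq|M|$, split the instance into numbers $a_1,\ldots,a_k\leq|x|$, and represent candidates by $b_1,\ldots,b_k$ in the same way. The running time of $M$ is polynomial in $k$, $|x|$ and $\log n$. It is thus at most $n$ for $n=(k|x|)^{c}$ and a sufficiently large constant $c$. This gives an equivalent instance of \SW.
\end{proofof}

\end{document}
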